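# Asymptotic properties of the stochastic EM algorithm with a superfluous normal component: a transition in dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Stochastic EM algorithm (SEM) when a mixture of two normal densities, with unknown means and unknown common covariance matrix, is fitted to $N$ observations from a single normal distribution in $\mathbf R^d$. We find the limiting distribution of the number of iterations needed to push one of the two proportions below a threshold. This number is of order $N$ if $d\le2$, of order $N\log N$ if $d=3$, and of order $N^{(d+21)/24}$ if $d\ge4$. Although every value of the mixing proportion is compatible with the true density, its stationary distribution concentrates at $1/2$ if and only if $d\ge3$. For $d\ge4$, the stationary distribution lives at the scale $N^{-1/8}$, with a limiting density proportional to the square of the likelihood.

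**Keywords:** *Stochastic EM; Normal Mixtures; Number of Components; Exit Time; Stationary Distribution; Metastability.*

## 1 Introduction

This article examines how long the SEM algorithm (Celeux and Diebolt, 1985) keeps a mixture component that the data do not need, and what it reports in the meantime.

SEM alternates a random allocation of the observations with maximum likelihood (ML) estimation from the completed sample. It needs a rule for small classes. Diebolt and Celeux (1992), hereafter DC, confine the proportion $p$ to an interval $[c,1-c]$ and restart the chain from a distribution $\Gamma_N$ after each exit. For a mixture of two known densities, they prove that the stationary distribution $\Psi_N$ is asymptotically normal around the ML estimate, with less than half of its variance. Nielsen (2000) extends the normal theory to general regular models.

Exits play no part in these limit theorems. But DC also report, from experiments, that SEM finds the number of components when it is given an upper bound, and this property rests on the exits. We study them for two normal components with an unknown common covariance matrix (Day, 1969), fitted to a single normal population. We consider three problems:

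1. How many iterations does SEM need to leave $[c,1-c]$?
2. What does $\Psi_N$ look like, now that $p$ is not identifiable?
3. What remains of the factor one half found by DC?

When the two means coincide, $p$ makes a neutral Wright-Fisher step. One therefore expects about $N$ iterations and a diffuse $\Psi_N$. This is correct only in dimensions one and two:

| Dimension | Order of the exit time | Size of $\lvert 2p-1\rvert$ under $\Psi_N$ |
|---|---|---|
| $d=1,2$ | $N$ | of order $1$ |
| $d=3$ | $N\log N$ | $N^{-U}$, with $U$ asymptotically uniform on $(0,1/8)$ |
| $d\ge4$ | $N^{(d+21)/24}$ | of order $N^{-1/8}$ |

The singularity of this model is well known in testing (Goffinet, Loisel and Laurent, 1992; Chen and Chen, 2003). For deterministic EM with $d=1$ and $p$ fixed at $1/2$, Dwivedi *et al.* (2020) obtain the accuracy $N^{-1/8}$ after about $N^{3/4}$ iterations. Rousseau and Mengersen (2011) describe the posterior weights of overfitted mixtures, under an identifiability condition that fails here. The closest dynamical result that we know is the Wright-Fisher limit of Ascolani, Manildo and Zanella (2025) for a Gibbs sampler, which assumes an uninformative likelihood. In our problem the likelihood changes the time scale itself.

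We borrow several ideas. The identification of occupation measures follows Kurtz (1992), and the use of discounting is close to the resolvent method of Landim, Marcondes and Seo (2021). Our main test function resembles the balance laws of homogeneous gradient flows (Du, Hu and Lee, 2018). Balanov and Bendory (2026) count zeros to study the fixed points of EM with known variance, and Lemma 2.2 uses the same device.

Section 2 reduces SEM to a chain in $\mathbf R^{d+1}$ and gives preliminary results. Section 3 solves Problem 1, and Section 4 solves Problems 2 and 3.

## 2 Preliminary results

### 2.1 The mixture problem

The observations are i.i.d. from a nondegenerate normal distribution in $\mathbf R^d$, with $d$ fixed. The fitted model is
$$p\,\mathcal N(\mu_1,\Sigma)+(1-p)\,\mathcal N(\mu_2,\Sigma).$$
SEM is affine equivariant, so we standardize the sample. Thus the empirical distribution $\mathbb P_N$ of $x_1,\dots,x_N$ has mean $0$ and covariance $I$. We write $\mathbb P$ for $\mathcal N(0,I)$, $\varphi$ for its density, and $\tilde x=(1,x)$.

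Code an allocation by $z_i=1$ for the first class and $z_i=-1$ for the second. Its *state* is
$$s=(y,b)=N^{-1}\sum_i z_i\tilde x_i ,$$
a point of the closed unit ball. With $\sigma=1-y^2$ and $u=b/\sigma$, the completed-sample ML estimates are, for $|s|<1$,
$$p=\tfrac12(1+y),\quad \mu_1=(1-y)u,\quad \mu_2=-(1+y)u,\quad \Sigma=I-\sigma uu^T. \tag{2.1}$$
The fitted distribution $\mathbb H_s$ also has mean $0$ and covariance $I$. Under it, the conditional mean of $z$ given $x$ is
$$t_s(x)=\tanh(a+v\cdot x),\qquad v=\frac{u}{1-\sigma|u|^2},\qquad a=\operatorname{artanh}y+y\,u\cdot v. \tag{2.2}$$

Let $Z_3$ and $Z_4$ be $\sqrt N$ times the third and fourth cumulant tensors of $\mathbb P_N$. We write $Z[u^k]$ for the contraction of a symmetric tensor $Z$ with $k$ copies of $u$.

Two sources of randomness must be distinguished. The symbols $P$ and $E$ refer to the simulations, given the data, and the limits in our theorems hold in probability with respect to the data.

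Let $\mathcal G$ consist of the functions $|a+v\cdot x|$ and the products of $\tanh^{(j)}(a+v\cdot x)$, $0\le j\le5$, with monomials of degree at most 6. Here $(a,v)$ ranges over a large fixed ball. If $A$ is large, then
$$\sup_{g\in\mathcal G}|(\mathbb P_N-\mathbb P)g|\le AN^{-1/2} \tag{2.3}$$
with probability arbitrarily close to one. Indeed, we may take the raw data to be $\mathcal N(0,I)$, and standardization is then an affine map within $O_P(N^{-1/2})$ of the identity. Composing $\mathcal G$ with affine maps near the identity gives a Lipschitz parametric class, which is Donsker (van der Vaart, 1998, Example 19.7).

It therefore suffices to argue along a deterministic sequence of samples that satisfy (2.3) and for which $Z_3,Z_4$ converge. We do so in all proofs. The letters $C$ and $\gamma$ denote large and small positive constants, independent of $N$ and of the state.

Fix a threshold $c\in(0,1/2)$ and put $y_c=1-2c$.

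**Lemma 2.1** *For large $N$, all states with $|y|\le y_c$ lie in a fixed compact subset $\mathcal S$ of the open unit ball.*

The lemmas of this section are proved in the Appendix.

### 2.2 The EM algorithm

The EM operator is $T_N(s)=\mathbb P_N(t_s\tilde x)$, and its population version is $T(s)=\mathbb P(t_s\tilde x)$. Let $\mathcal K(s)=\mathrm{KL}(\mathbb P\,\|\,\mathbb H_s)$. This function is continuous on the open unit ball and vanishes exactly when $b=0$.

**Lemma 2.2** *$T$ maps the open unit ball into itself, and $\mathcal K(T(s))\le\mathcal K(s)$, with strict inequality if $b\ne0$.*

The third and fourth cumulants of a sign with mean $y$ are
$$k_3=-2y\sigma,\qquad k_4=2\sigma(3y^2-1).$$
Put $D_j=N^{-1/2}Z_j-k_ju^{\otimes j}$ for $j=3,4$, and $B=N^{-1/2}+|s||b|^3$. Note that $D_j=O(B)$.

**Lemma 2.3** *Uniformly for $|y|\le y_c$ and small $|b|$, the increment $\delta=(\delta_y,\delta_b)=T_N(s)-s$ satisfies*
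$$\begin{aligned}\delta_y&=\tfrac16k_4D_3[u^3]+O(B|s||b|^4),\\ \delta_b&=\tfrac12k_3D_3[u^2]+\tfrac16k_4D_4[u^3]+O(B|s||b|^4).\end{aligned} \tag{2.4}$$

### 2.3 The SEM algorithm

Given $s^{(m)}=s$, SEM draws independent signs $z_i$ with means $t_s(x_i)$. Hence
$$s^{(m+1)}=s+\delta+N^{-1/2}\eta,\qquad E\eta=0. \tag{2.5}$$
Since $\mathbb P_N\tilde x\tilde x^T=I$, Hoeffding's lemma gives $Ee^{w\cdot\eta}\le e^{|w|^2/2}$. Since $|t_s(x)-y|\le C|b|(1+|x|)$ on $\mathcal S$,
$$E\eta\eta^T=\mathbb P_N\{(1-t_s^2)\tilde x\tilde x^T\}=\sigma I+O(|b|). \tag{2.6}$$

Fix $p_0\in(c,1-c)$ and put $y_0=|2p_0-1|$. The initial distribution $\Gamma_N$ is uniform on the allocations with $\lfloor Np_0\rfloor$ observations in the first class. The exit time is
$$\tau_N=\inf\{m:\ p^{(m)}\notin[c,1-c]\}.$$
Its mean is finite, because every allocation has positive probability at each step.

Let $\varepsilon=N^{-1/8}$ and $\hat s=(\hat y,\hat b)=s/\varepsilon$. Substitution in (2.4) gives $N\varepsilon\,\delta=\nabla\Lambda(\hat s)+o(1)$, locally uniformly in $\hat s$, where
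$$\Lambda(\hat s)=-\tfrac13\big(\hat yZ_3[\hat b^3]+\hat y^2|\hat b|^6\big)-\tfrac1{12}\big(Z_4[\hat b^4]+|\hat b|^8\big). \tag{2.7}$$
Define $\mathcal L=\frac12\Delta+\nabla\Lambda\cdot\nabla$ and
$$I_0=\int_{\mathbf R^d}\exp\{-\tfrac23(Z_3[w^3]+|w|^6)\}\,dw,\qquad I_1=\int_{\mathbf R^{d+1}}e^{2\Lambda}.$$

**Lemma 2.4** *(i) $I_1<\infty$ if and only if $d\ge4$. In that case $I_0$, $I_1$ and the distribution $\pi$ with density $e^{2\Lambda}/I_1$ depend continuously on $(Z_3,Z_4)$.*

*(ii) A finite measure that integrates $\mathcal Lg$ to zero for every $g\in C_c^\infty(\mathbf R^{d+1})$ is zero if $d\le3$, and is a multiple of $\pi$ if $d\ge4$.*

In the proofs, these objects are evaluated at the limit of $(Z_3,Z_4)$.

We close this section with an informal explanation of the transition. Near the origin, SEM resembles the diffusion with generator $\mathcal L$. For large $|\hat y|$, the vector $\hat b$ is small and $\Lambda$ is nearly a function of $\hat y^{1/3}\hat b$. The gradient flow of any such function conserves $\hat y^2-|\hat b|^2/3$. The noise gives this quantity the drift $1-d/3$, which changes sign at $d=3$.

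## 3 Main results

### 3.1 Theorem 1

We need the functions
$$S(y)=\int_0^y\{t(1-t^2)\}^{d/3}dt,\qquad \psi(y)=\frac{2\{S(y_c)-S(y\vee y_0)\}}{y^{d/3}(1-y^2)^{1+d/3}},$$
and the operator
$$\mathcal Jf(q)=2q(1-q)f''(q)+\{1-\tfrac d3+(d-1)q\}f'(q). \tag{3.1}$$
For $d\le2$ and $\lambda>0$, let $\phi_\lambda(q)=\sum_n e_nq^n$, where
$$e_0=1,\qquad e_{n+1}=\frac{\lambda+n(2n-d-1)}{(n+1)(2n+1-d/3)}\,e_n. \tag{3.2}$$
This series converges on $[0,1]$ and solves $\mathcal J\phi_\lambda=\lambda\phi_\lambda$ on $[0,1)$.

**Theorem 1** *(i) If $d\le2$, then $\tau_N/N$ converges in distribution to the law with Laplace transform $\phi_\lambda(y_0^2)/\phi_\lambda(y_c^2)$, and $E\tau_N/N\to\int_0^{y_c}\psi$.*

*(ii) If $d\ge3$, put*
$$\ell_N=\tfrac14N\log N\quad(d=3),\qquad \ell_N=\frac{I_1}{I_0}\,N^{(d+21)/24}\quad(d\ge4).$$
*Then $\tau_N/\ell_N$ converges in distribution to a variable that equals $0$ with probability $S(y_0)/S(y_c)$ and is otherwise exponential with mean $S(y_c)$. Moreover, $E\tau_N/\ell_N\to S(y_c)-S(y_0)$.*

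*(iii) The limiting distributions for $y_0=0$ also hold for arbitrary initial allocations such that $p^{(0)}\to1/2$.*

**Remark 3.1** The ratio $I_1/I_0$ is bounded away from $0$ and $\infty$ in probability. Thus, for $d\ge3$, a run removes the superfluous component with probability tending to one if and only if its length is of larger order than $\ell_N$. For $d>27$, $N^2$ iterations are not enough.

**Remark 3.2** Lowering the threshold can only increase $\tau_N$, so it cannot remove the delay. The limits in Theorem 1 are continuous at $c=0$. By this monotonicity and a diagonal argument, they hold with $y_c=1$ whenever $c=c(N)\to0$ slowly enough. For $d=3$ and $p_0=1/2$, this gives $E\tau_N\sim(N\log N)/16$.

**Remark 3.3** The operator $\mathcal J$ is of Wright-Fisher type. For $d\ge4$, both of its mutation rates are negative, as in Pal (2013).

### 3.2 Proof of Theorem 1

The proof has two parts. Part I estimates the operator
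$$\mathcal AF(s)=N\,E\{F(s^{(m+1)})-F(s)\mid s^{(m)}=s\}$$
on three kinds of test functions. Part II integrates these estimates against a discounted occupation measure.

We call a state *near* if $|y|\le y_c$ and $|b|\le r_0$. The constant $r_0$ will be reduced finitely many times, which does not affect the constants in (2.4) and (2.6).

**PART I**

**Step 1** We first control $b$. Put $H=N|s|^2|b|^6$, so that $NB^2\asymp1+H$. At near states,
$$|\delta|\le CB|s||b|^2,\qquad N|y\delta_y|\le C(1+H),\qquad Nb\cdot\delta_b\le C-\gamma H. \tag{3.3}$$
The first two bounds are immediate from (2.4). For the third, (2.4) gives
$$Nb\cdot\delta_b=-N\sigma\big(\tfrac12k_3^2|u|^6+\tfrac16k_4^2|u|^8\big)+O\big(\sqrt H+r_0^2(1+H)\big),$$
and $k_3^2+k_4^2|u|^2\ge\gamma|s|^2$.

By (3.3), we can fix $\kappa\ge1$ such that
$$V=\varepsilon^2+y^2+\kappa|b|^2$$
satisfies $N\nabla V\cdot\delta\le C-H$. Define
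$$\hat V=V/\varepsilon^2,\qquad W=(NV)^{1/3}|b|^2=\hat V^{1/3}|\hat b|^2,\qquad \omega=\hat V^{-2/3}.$$
Since $|\hat b|^6\le1+H$, we have $1+W^3\asymp1+H$. We will also use
$$\frac{|b|}{\sqrt V}=\omega\sqrt W,\quad \sqrt N|b|^4=\omega W^2,\quad \sqrt N\,V|b|^2=\frac W\omega,\quad \sqrt NB\le C(1+W)^{3/2}. \tag{3.4}$$

All our test functions and their derivatives are bounded by powers of $N$. The event $|\eta|>N^{1/4}$ has probability at most $e^{-\gamma\sqrt N}$, so it is negligible in the Taylor expansions below. Off this event, along a step from a near state, $V$ changes by a bounded factor and $W$ stays below $C(1+W(s))$.

**Lemma 3.1** *Fix $\alpha\ge0$. If $r_0$ is small enough, then at near states*
$$\mathcal AV\le C-\gamma W^3,\qquad \mathcal A(V^\alpha W|b|^2)\le V^\alpha(C-\gamma W^4).$$

*Proof.* By (3.3), $N$ times the mean squared step is at most $C+Cr_0^4W^3$. The first inequality follows, since $V$ is quadratic. Now let $F=V^\alpha W|b|^2=N^{1/3}V^{\alpha+1/3}|b|^4$. Using $|b|^2\le V$,
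$$N\nabla F\cdot\delta=V^\alpha W\Big\{(\alpha+\tfrac13)\frac{|b|^2}{V}N\nabla V\cdot\delta+4Nb\cdot\delta_b\Big\}\le V^\alpha W(C-\gamma W^3).$$
Along the step, $|\nabla^2F|\le CV^\alpha(1+W)$. The second-order term is therefore at most $CV^\alpha(1+W)(1+r_0^4W^3)$, which is absorbed for small $r_0$. □

**Step 2** We now correct $y^2$ so as to cancel the main part of the EM increment. Let
$$G=y^2+g(y)|b|^2,\qquad g(y)=\frac{k_4}{6\sigma^2}=\frac{y^2-1/3}{1-y^2}.$$
We modify $g$ outside a neighborhood of $[-y_c,y_c]$ so that it is smooth and at least $-1/3$ on $[-1,1]$. Then $G\ge V/3$ wherever $y^2\ge V/2$.

Let $\chi$ be a smooth function of $y^2/V$ with values in $[0,1]$, equal to $0$ below $1/2$ and to $1$ above $3/4$. Put
$$Q=\chi G+(1-\chi)V.$$
On the unit ball,
$$Q\asymp V,\qquad |Q-y^2|\le\varepsilon^2+C|b|^2,\qquad |\nabla^jQ|\le CV^{1-j/2}\quad(j\le3).$$
The next lemma is the central estimate.

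**Lemma 3.2** *Let $w(q)$ be either $q^\alpha$, with $\alpha\ge0$, or $1+|\log(q/\varepsilon^2)|$. Suppose that $f$, which may depend on $N$, satisfies $|f^{(j)}(q)|\le Cq^{1-j}w(q)$ for $j=1,2,3$ on the range of $Q$. Then, at near states,*
$$\mathcal A\{f(Q)\}=(\mathcal Jf)(Q)+O\big(w(V)\,\omega\,(1+W)^4\big). \tag{3.5}$$

*Proof.* The function $F=f(Q)$ satisfies $|\nabla^jF|\le Cw(V)V^{1-j/2}$. Taylor's formula, (2.5) and (2.6) give
$$\mathcal AF=N\nabla F\cdot\delta+\tfrac\sigma2\Delta F+O\big(w(V)\{|b|+N|\delta|^2+(NV)^{-1/2}\}\big).$$
This remainder has the required size, because $|b|\le C\omega\sqrt W$, $N|\delta|^2\le C(1+W)^3|b|$ and $(NV)^{-1/2}\le C\omega$.

Suppose first that $y^2>3V/4$, so that $Q=G$ locally. By (2.4),
$$2y\delta_y=\tfrac13yk_4D_3[u^3]+O(B|b|^4),\qquad 2g\,b\cdot\delta_b=-\tfrac13yk_4D_3[u^3]+O(B|b|^4).$$
The leading terms cancel, including their dependence on the data. As $g'|b|^2\delta_y=O(B|b|^5)$, we obtain from (3.4)
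$$N|\nabla G\cdot\delta|\le CNB|b|^4\le C\omega(1+W)^4.$$
Furthermore,
$$\tfrac\sigma2\Delta G=1-\tfrac d3+(d-1)G+O(|b|^2),\qquad \tfrac\sigma2|\nabla G|^2=2G(1-G)+O(|b|^2).$$
Since $\Delta F=f'\Delta G+f''|\nabla G|^2$ and $|b|^2/V\le\omega\sqrt W$, (3.5) follows.

Suppose now that $y^2\le3V/4$. Then $\varepsilon^2\ge V/8$ or $\kappa|b|^2\ge V/8$, and in both cases $\omega\sqrt{1+W}\ge\gamma$. By (3.3) and (3.4),
$$N\sqrt V|\delta|\le C(1+W)^{5/2}/\omega\le C(1+W)^3.$$
Thus each of $N\nabla F\cdot\delta$, $\Delta F$ and $\mathcal Jf(Q)$ is $O(w(V)(1+W)^3)$, which is within the remainder of (3.5). □

We take $r_0$ so small that $Q\le(1+y_c^2)/2$ at near states. Each function $f$ below needs to be specified only up to that value. It is extended smoothly beyond it, and kept nonnegative when it is so.

**Step 3** Let $g_N\to g$ in $C^3_{\rm loc}(\mathbf R^{d+1})$, with $g_N(\hat s)$ bounded by a power of $N$ for $|s|\le1$. Taylor's formula and (2.5)-(2.7) give
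$$\varepsilon^2\mathcal A\{g_N(\hat s)\}\to\mathcal Lg(\hat s)\quad\text{locally uniformly in }\hat s. \tag{3.6}$$
If $g_N=g$ has compact support, the convergence is uniform over all near states, since $|\delta|\le|s|/2$ there.

**PART II**

**Step 4** Put $\nu=(d-3)/6$. Let $R_N$ be $1$, $\log N$ or $\varepsilon^{-2\nu}=N^{(d-3)/24}$, according as $d\le2$, $d=3$ or $d\ge4$. Fix $\lambda\ge0$ and define
$$\theta=\Big(1+\frac\lambda{NR_N}\Big)^{-1},\qquad \Pi_N(F)=\frac1{NR_N}E\sum_{m<\tau_N}\theta^{m+1}F(s^{(m)}),\qquad M_N=\Pi_N(1).$$
Summing the increments of $\theta^mF(s^{(m)})$ gives
$$E\{\theta^{\tau_N}F(s^{(\tau_N)})\}-EF(s^{(0)})=R_N\Pi_N(\mathcal AF)-\lambda\Pi_N(F). \tag{3.7}$$
In particular $E\theta^{\tau_N}=1-\lambda M_N$, so $\lambda M_N\le1$. The limit of $M_N$ therefore gives the limiting Laplace transform of $\tau_N/(NR_N)$ when $\lambda>0$, and its limiting mean when $\lambda=0$. We write $\bar o$ for any term that is $o(1+M_N)$. We need five facts.

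*(a) The start.* $\Gamma_N$ is the law of i.i.d. signs conditioned on an event of probability at least $1/(N+1)$. Before conditioning, $\sqrt N\,b$ is centered and sub-Gaussian. Hence
$$|y^{(0)}|\to y_0,\qquad E(W|b|^2)(s^{(0)})\to0,\qquad P(|b^{(0)}|>r)\le e^{-\gamma_rN} \tag{3.8}$$
for each $r>0$ and large $N$. We use nothing else about $\Gamma_N$.

*(b) Confinement.* For each $r>0$ and large $N$,
$$\Pi_N(|b|>r)\le e^{-\gamma_rN}(1+M_N). \tag{3.9}$$
To see this, choose $\zeta>0$ such that $\mathcal K\le\zeta$ implies $|b|\le r$ on $\mathcal S$. By Lemma 2.2 and compactness, $T$ decreases $\mathcal K$ by at least some $2\zeta'\in(0,\zeta)$ on $\mathcal S\cap\{\mathcal K\ge\zeta/2\}$. By (2.3) and (2.5), each step from $\mathcal S$ then satisfies
$$\mathcal K(s^{(m+1)})\le\max\{\zeta,\ \mathcal K(s^{(m)})-\zeta'\}, \tag{3.10}$$
except with exponentially small conditional probability. Each failure of (3.10), or a start with $\mathcal K>\zeta$, accounts for a bounded number of later visits to $\{\mathcal K>\zeta\}$. This proves (3.9). Consequently, states that are not near contribute $\bar o$ to the integral of any function bounded by a power of $N$.

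*(c) The exit.* An exit from $\{|b|\le r\}$ with $|\eta|\le N^{1/4}$ lands where $|Q-y_c^2|\le Cr+o(1)$. By (3.9), all other exits have discounted probability $\bar o$. As $r$ is arbitrary, (3.7) becomes, for continuous $f$,
$$(1-\lambda M_N)f(y_c^2)-f(y_0^2)=R_N\Pi_N\big(\mathcal A\{f(Q)\}\big)-\lambda\Pi_N\big(f(Q)\big)+\bar o. \tag{3.11}$$
This also holds for a uniformly convergent sequence of functions, with their limit on the left.

*(d) Moments of $W$.* Let $0\le\alpha\le\max(\nu,0)$, so that $R_N\varepsilon^{2\alpha}\ge1$. For $F\ge0$, (3.7) gives $-R_N\Pi_N(\mathcal AF)\le EF(s^{(0)})$. With Lemma 3.1 and (3.8), this yields
$$\Pi_N\{\hat V^\alpha(1+W)^4\}\le C\{1+\Pi_N(\hat V^\alpha)\}. \tag{3.12}$$
Since $W$ is bounded on $\{\hat V\le K\}$, it follows that, for every $K\ge1$,
$$\Pi_N\{\omega^{1/2}\hat V^\alpha(1+W)^4\}\le C_K\Pi_N(\hat V\le K)+CK^{-1/3}\{1+\Pi_N(\hat V^\alpha)\}. \tag{3.13}$$

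*(e) The scale $\varepsilon$.* Let $\hat\Pi_N$ be the image of $\Pi_N/(1+M_N)$ under $s\mapsto\hat s$. Apply (3.7) to $\varepsilon^2g(\hat s)$, with $g\in C_c^\infty$. Step 3 gives $\hat\Pi_N(\mathcal Lg)\to0$, so Lemma 2.4 (ii) applies to every vague limit of $\hat\Pi_N$.

If $d\le3$, this shows that $\Pi_N(\hat V\le K)=\bar o$ for every $K$. Taking $\alpha=0$ in (3.13), we conclude that
$$\Pi_N\{\omega^{1/2}(1+W)^4\}=\bar o\qquad(d\le3). \tag{3.14}$$

**Step 5** Let $d\le2$. For smooth $f$, Lemma 3.2 with $w=1$, (3.11) and (3.14) give
$$(1-\lambda M_N)f(y_c^2)-f(y_0^2)=\Pi_N\{(\mathcal Jf-\lambda f)(Q)\}+\bar o. \tag{3.15}$$

For $\lambda>0$, take $f=\phi_\lambda$. This function is increasing: $\phi_\lambda'(0)>0$, and at a first zero of $\phi_\lambda'$ the equation would force $\phi_\lambda''>0$. Hence $\phi_\lambda\ge1$ and $E\theta^{\tau_N}\to\phi_\lambda(y_0^2)/\phi_\lambda(y_c^2)$. This limit tends to $1$ as $\lambda\to0$, which proves the convergence in distribution.

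For $\lambda=0$ and a polynomial $h$, solve $\mathcal Jf=h$ by a power series on $[0,1)$, as in (3.2). In terms of $U(y)=f(y^2)$, the equation reads
$$\tfrac12(1-y^2)S'\,(U'/S')'=h(y^2).$$
Since $d<3$, $U'/S'$ vanishes at $0$. Two integrations give $U(y_c)-U(y_0)=\int_0^{y_c}h(y^2)\psi(y)dy$. The choice $h=1$ in (3.15) shows that $M_N$ is bounded. Therefore
$$\Pi_N\{h(Q)\}\to\int_0^{y_c}h(y^2)\psi(y)\,dy \tag{3.16}$$
for every polynomial $h$. This proves (i).

**Step 6** For $d\ge3$ we use the functions $f_\alpha(q)=\frac12\int_0^qt^\alpha(1-t)^{d/3}dt$, $\alpha\ge0$. They satisfy
$$\mathcal Jf_\alpha=(\alpha-\nu)\,q^\alpha(1-q)^{1+d/3},\qquad f_\nu(y^2)=S(y). \tag{3.17}$$

Let $d=3$, so that $\nu=0$. For $f(q)=q$ we have $\mathcal Jf=2q$. Dividing (3.11) by $R_N=\log N$ and using (3.5) and (3.14), we get $\Pi_N(Q)=\bar o$.

Next put $\xi(q)=4\log(q/\varepsilon^2)/\log N$, which is bounded on the range of $Q$. Take $f=f_0\,\Phi(\xi)$, where $\Phi$ is a polynomial with $\Phi(0)=0$. Since $f_0=q/2-q^2/4$, we have $f\to\Phi(1)f_0$ uniformly on that range, and
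$$(\log N)\,\mathcal Jf=4\Phi'(\xi)+O(q+1/\log N).$$
Lemma 3.2 applies to $(\log N)f$ with the logarithmic weight. Its remainder integrates to $\bar o$ by (3.14), because $\omega(1+\log\hat V)\le C\omega^{1/2}$. Thus (3.11) gives
$$\Phi(1)\{(1-\lambda M_N)S(y_c)-S(y_0)\}=4\,\Pi_N\{\Phi'(\xi(Q))\}+\bar o. \tag{3.18}$$
With $\Phi(\xi)=\xi$ and $\beta=4$, this is
$$(1-\lambda M_N)S(y_c)-S(y_0)=\beta M_N+o(1+M_N). \tag{3.19}$$

It follows from (3.19) that $M_N$ is bounded and converges to $\{S(y_c)-S(y_0)\}/\{\beta+\lambda S(y_c)\}$. For $\lambda=0$ this gives the mean. For $\lambda>0$ it gives
$$E\theta^{\tau_N}\to\frac{S(y_0)}{S(y_c)}+\Big(1-\frac{S(y_0)}{S(y_c)}\Big)\frac1{1+\lambda S(y_c)/\beta}.$$
This proves (ii) for $d=3$.

**Step 7** Let $d\ge4$. It suffices to establish (3.19) with $\beta=I_0/I_1$.

Take $\alpha=\nu-1/12>0$. By (3.17), $\mathcal Jf_\alpha(Q)\le-\gamma V^\alpha$ at near states. Apply (3.7) and Lemma 3.2 to $f_\alpha(Q)\ge0$, and divide by $R_N\varepsilon^{2\alpha}\ge1$. We obtain
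$$\Pi_N(\hat V^\alpha)\le C(1+M_N)+C\,\Pi_N\{\omega\hat V^\alpha(1+W)^4\}.$$
Using (3.13) with $K$ large, and then (3.12), we deduce
$$\Pi_N\{\hat V^\alpha(1+W)^4\}\le C(1+M_N). \tag{3.20}$$
Hence $\hat\Pi_N$ is tight. By Step 4 (e), for bounded continuous $g$,
$$\Pi_N\{g(\hat s)\}=M_N\,\pi(g)+\bar o. \tag{3.21}$$

Now take $F=f_\nu(Q)$. Tightness gives $\Pi_N(F)=\bar o$. Since $\mathcal Jf_\nu=0$, Lemma 3.2 gives
$$|R_N\mathcal AF|\le C\hat V^{\nu-2/3}(1+W)^4. \tag{3.22}$$
As a function of $\hat s$, $Q/\varepsilon^2$ converges in $C^3_{\rm loc}$ to
$$\hat Q=\chi\,(\hat y^2-|\hat b|^2/3)+(1-\chi)\hat V.$$
Thus $F/\varepsilon^{2\nu+2}$ converges to $\hat F=\hat Q^{\nu+1}/(2\nu+2)$, and (3.6) shows that $R_N\mathcal AF\to\mathcal L\hat F$ locally uniformly.

The limit $\mathcal L\hat F$ also obeys (3.22). It is $\pi$-integrable, since by (A.1) the integral of $|\mathcal L\hat F|e^{2\Lambda}$ over $\hat b$ is $O((1+|\hat y|)^{-7/3})$. Because $\nu-2/3<\alpha$, (3.20) controls the tails of (3.22) uniformly in $N$. Therefore
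$$R_N\Pi_N(\mathcal AF)=M_N\,\pi(\mathcal L\hat F)+\bar o.$$

It remains to compute $\pi(\mathcal L\hat F)$. We have $e^{2\Lambda}\mathcal L\hat F=\frac12\operatorname{div}(e^{2\Lambda}\nabla\hat F)$, so
$$\int_{|\hat y|\le K}e^{2\Lambda}\mathcal L\hat F=\frac12\Big[\int_{\mathbf R^d} e^{2\Lambda}\,\partial_{\hat y}\hat F\,d\hat b\Big]_{\hat y=-K}^{\hat y=K}.$$
On the two faces, substitute $\hat b=w/\hat y^{1/3}$, with the real cube root. The Jacobian is $K^{-d/3}$. Since $2\nu+1=d/3$, the quantity $K^{-d/3}\partial_{\hat y}\hat F$ tends to $\pm1$ as $K\to\infty$ and is bounded by $C(1+|w|)^{d/3}$. Also $2\Lambda\to-\frac23(Z_3[w^3]+|w|^6)$. By (A.1) and dominated convergence, each face contributes $I_0/2$ in the limit.

Hence $\pi(\mathcal L\hat F)=I_0/I_1$, and (3.11) gives (3.19). This proves (ii).

**Step 8** Finally, suppose only that $y^{(0)}\to0$. By symmetry, $T$ preserves $\{y=0\}$, so $y^{(m)}\to0$ in probability for each fixed $m$. Together with (3.10), this gives $s^{(m_N)}\to0$ in probability if $m_N\to\infty$ slowly enough.

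By Lemma 3.1, there is a constant $C_1$ such that $\mathcal AV\le-1$ at near states with $W>C_1$. Optional stopping and the maximal inequality show that, with probability tending to one, the chain reaches $\{W\le C_1\}$ in $o(N)$ further steps while $V$ remains $o(1)$. At that time $|b|^2\le C_1\varepsilon^2$, so (3.8) holds with $y_0=0$. The strong Markov property gives (iii). □

## 4 The stationary distribution of SEM

Following DC, we now replace each allocation with $p\notin[c,1-c]$ by an independent draw from $\Gamma_N$. The resulting finite chain has positive transition probabilities. Let $\Psi_N$ be its stationary distribution.

**Theorem 2** *Under $\Psi_N$, the following hold.*

*(i) If $d\le2$, then $|2p-1|$ converges in distribution to the law on $(0,y_c)$ with density proportional to $\psi$.*

*(ii) If $d=3$, then $-\log|2p-1|/\log N$ converges in distribution to the uniform law on $(0,1/8)$.*

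*(iii) If $d\ge4$, then the bounded Lipschitz distance between the law of*
$$N^{1/8}\big(2p-1,\ \tfrac12(\mu_1-\mu_2)\big)$$
*and the distribution $\pi$, with density $e^{2\Lambda}/I_1$, tends to zero.*

*In particular, $p$ concentrates at $1/2$ if and only if $d\ge3$, whatever $p_0$ may be.*

*Proof.* Restarts are regeneration times, so $\Psi_N=\Pi_N/M_N$ with $\lambda=0$. By Theorem 1, $M_N$ has a finite positive limit.

Assertion (i) follows from (3.16), since $Q-y^2\to0$ in probability by (3.9).

For (ii), comparing (3.18) with (3.19) gives $\Psi_N\{\Phi'(\xi(Q))\}\to\Phi(1)$. Thus the moments of $\xi(Q)$ converge to those of the uniform law on $(0,1)$. By (3.14), $y^2/V=1-\hat V^{-1}-\kappa\omega^2W\to1$ in probability. As $Q\asymp V$, we may replace $\xi(Q)$ by $\xi(y^2)=1+8\log|y|/\log N$.

Assertion (iii) follows from (3.21), since $\frac12(\mu_1-\mu_2)=b/(1-y^2)$. □

**Remark 4.1** The function $\Lambda$ is the local limit of the loglikelihood ratio against a single normal component. Indeed, by Fisher's identity the gradient of the loglikelihood in $s$ is $N\{\partial(a,v)/\partial s\}^T\delta$, and this Jacobian is the identity at $s=0$. So $\pi$ is the normalized *square* of the limiting likelihood.

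This answers Problem 3. The variance found by DC is $r^*/(1+r^*)$ times that of the ML estimator, where $r^*$ is the fraction of missing information. As $r^*\to1$ this factor tends to $1/2$, which is the effect of squaring a Gaussian likelihood. Theorem 2 (iii) shows that the squaring persists at a singular point, where the likelihood is not Gaussian.

**Remark 4.2** For $d\ge3$, a long SEM run whose proportions settle near $1/2$ is not by itself evidence of two populations. The run is held there by volume. At $p=1/2$ the fitted mixture has no skewness, so the means can differ by $N^{-1/8}$ instead of $N^{-1/6}$, in each of $d$ directions.

**Remark 4.3** These results are asymptotic, and $N^{-1/8}$ decreases slowly. We make no claim about their accuracy for moderate samples. More than two fitted components, and unequal covariance matrices, lead to other singularities and are not covered.

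## APPENDIX

**Proof of Lemma 2.1** Suppose that $|y|\le y_c$ and $|s|\ge(1+y_c)/2$. The first coordinate of $n=s/|s|$ is then bounded away from $\pm1$. On this compact set of unit vectors, $|n\cdot\tilde x|$ is not constant in $x$, so $\mathbb P|n\cdot\tilde x|\le1-\gamma$ by the strict Cauchy-Schwarz inequality. By (2.3),
$$|s|=n\cdot s\le\mathbb P_N|n\cdot\tilde x|\le1-\gamma+AN^{-1/2}.\qquad\square$$

**Proof of Lemma 2.2** Since $|t_s|<1$, we have $|T(s)|<1$. The M-step has a unique maximizer, so the usual EM inequality gives $\mathcal K(T(s))\le\mathcal K(s)$, with equality only if $T(s)=s$. It remains to exclude fixed points with $b\ne0$.

At such a point, project on the direction of $b$. Let $h$ and $\varphi$ now denote the univariate fitted and true densities, and put $t=2(a+|v|x)$. The first two moments of $h$ and $\varphi$ agree, and $\mathbb H_s(t_s\tilde x)=s=T(s)$. Hence $\varphi-h$ is orthogonal to the five-dimensional space $\mathcal E$ of functions
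$$A_2(t)+\frac{A_1(t)}{1+e^t},$$
where $A_j$ is a polynomial of degree at most $j$.

A nonzero element of $\mathcal E$ has at most four zeros, counted with multiplicity. This is clear if $A_2=0$. Otherwise, multiply by $1+e^t$, differentiate twice and multiply by $e^{-t}$. The result is $A_2''e^{-t}+A_2+2A_2'+A_2''$, which is strictly convex, strictly concave, or affine and nonzero. It has at most two zeros, and Rolle's theorem gives the claim.

Next, $\log(h/\varphi)$ is a strictly concave quadratic plus $\log\cosh(t/2)$. Its second derivative has at most two zeros, so $\varphi-h$ has at most four. The number of sign changes is even, because $\varphi>h$ in both tails. It is at least three, by orthogonality to the quadratics. So there are exactly four.

Choose a nonzero element of $\mathcal E$ that vanishes at these four points. Its zeros are simple and it has no others. Its product with $\varphi-h$ therefore has constant sign, which contradicts orthogonality. □

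**Proof of Lemma 2.3** We have $\delta=(\mathbb P_N-\mathbb H_s)(t_s\tilde x)$. The distributions $\mathbb H_s$ and $\mathbb P$ are those of
$$X+(z-y)u\qquad\text{and}\qquad X+\sqrt\sigma\,X_0u,$$
where $X\sim\mathcal N(0,\Sigma)$, $X_0\sim\mathcal N(0,1)$ and the sign $z$, with mean $y$, are independent. The variables $z-y$ and $\sqrt\sigma X_0$ have the same first two moments, and their third moments differ by $k_3=O(|y|)$. A Taylor expansion around $X$ gives $(\mathbb P-\mathbb H_s)g=O(|y||b|^3+|b|^4)$, uniformly over the smooth functions used to define $\mathcal G$. With (2.3), this gives $(\mathbb P_N-\mathbb H_s)g=O(B)$ for these functions.

The measure $\mathbb P_N-\mathbb H_s$ annihilates polynomials of degree at most two. Its third and fourth moment tensors are $D_3$ and $D_4$. Expand
$$t_s(x)=\sum_{j=0}^4\frac{\tanh^{(j)}(a)}{j!}(v\cdot x)^j+\frac{(v\cdot x)^5}{4!}\int_0^1(1-t)^4\tanh^{(5)}(a+t\,v\cdot x)\,dt.$$
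The terms $j=0,1$ contribute nothing to $\delta$. The remainder contributes $O(B|b|^5)$. The term $j=4$ contributes $O(B|y||b|^4)$, because $\tanh^{(4)}$ is odd and $a=O(|y|)$. Finally, (2.2) gives
$$\tanh''(a)=k_3+O(|y||b|^2),\qquad \tanh'''(a)=k_4+O(|b|^2),\qquad v=u\{1+O(|b|^2)\}.$$
The terms $j=2,3$ then yield (2.4). □

**Proof of Lemma 2.4** *Proof of (i):* Locally uniformly in $(Z_3,Z_4)$,
$$e^{2\Lambda}\le C\exp\{-\gamma(\hat y^2|\hat b|^6+|\hat b|^8)\}. \tag{A.1}$$
Hence $\int e^{2\Lambda}d\hat b$ is bounded. The substitution $\hat b=w/\hat y^{1/3}$ shows that it is asymptotic to $I_0|\hat y|^{-d/3}$ as $|\hat y|\to\infty$. This gives the criterion for finiteness, and dominated convergence gives the continuity.

*Proof of (ii):* The function $\hat s\cdot\nabla\Lambda$ is bounded above, so the diffusion with generator $\mathcal L$ does not explode and its martingale problem is well posed. It is symmetric with respect to $e^{2\Lambda}d\hat s$, which is therefore invariant.

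By Echeverría's theorem (Ethier and Kurtz, 1986, Theorem 4.9.17), a probability measure that annihilates $\mathcal Lg$ for all $g\in C_c^\infty$ is invariant. If one exists, this nondegenerate diffusion is recurrent. Its $\sigma$-finite invariant measure is then unique up to a factor (Khas'minskii, 1960). The probability measure must thus be proportional to $e^{2\Lambda}d\hat s$, and (i) completes the proof. □

## References

Ascolani, F., Manildo, P. and Zanella, G. (2025). A fast non-reversible sampler for Bayesian mixture models. arXiv:2510.03226.

Balanov, A. and Bendory, T. (2026). Global convergence of EM for univariate Gaussian mixtures with free weights. arXiv:2612.34252.

Celeux, G. and Diebolt, J. (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. *Computational Statistics Quarterly*, **2**, 73-82.

Chen, H. and Chen, J. (2003). Tests for homogeneity in normal mixtures in the presence of a structural parameter. *Statistica Sinica*, **13**, 351-365.

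Day, N. E. (1969). Estimating the components of a mixture of normal distributions. *Biometrika*, **56**, 463-474.

Diebolt, J. and Celeux, G. (1992). Asymptotic properties of a stochastic EM algorithm for estimating mixing proportions. Rapport de Recherche INRIA 1591.

Du, S. S., Hu, W. and Lee, J. D. (2018). Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *Advances in Neural Information Processing Systems*, **31**.

Dwivedi, R., Ho, N., Khamaru, K., Wainwright, M. J., Jordan, M. I. and Yu, B. (2020). Sharp analysis of Expectation-Maximization for weakly identifiable models. *Proceedings of AISTATS*.

Ethier, S. N. and Kurtz, T. G. (1986). *Markov Processes: Characterization and Convergence*. New York: Wiley.

Goffinet, B., Loisel, P. and Laurent, B. (1992). Testing in normal mixture models when the proportions are known. *Biometrika*, **79**, 842-846.

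Khas'minskii, R. Z. (1960). Ergodic properties of recurrent diffusion processes and stabilization of the solution to the Cauchy problem for parabolic equations. *Theory of Probability and its Applications*, **5**, 179-196.

Kurtz, T. G. (1992). Averaging for martingale problems and stochastic approximation. *Applied Stochastic Analysis*, 186-209. Springer.

Landim, C., Marcondes, D. and Seo, I. (2021). A resolvent approach to metastability. arXiv:2102.00998.

Nielsen, S. F. (2000). The stochastic EM algorithm: estimation and asymptotic results. *Bernoulli*, **6**, 457-489.

Pal, S. (2013). Wright-Fisher diffusion with negative mutation rates. *Annals of Probability*, **41**, 503-526.

Rousseau, J. and Mengersen, K. (2011). Asymptotic behaviour of the posterior distribution in overfitted mixture models. *Journal of the Royal Statistical Society*, Ser. B **73**, 689-710.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
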